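\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[a4paper,margin=0.86in]{geometry}
\usepackage[hidelinks]{hyperref}

\setlist[itemize]{leftmargin=1.5em,itemsep=0.15em,topsep=0.25em}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em,
                    itemsep=0.15em,topsep=0.25em}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\SAMa}{\mathrm{SAM}_{\alpha}}
\newcommand{\fmin}{f_{\inf}}
\newcommand{\xb}{\bar x}
\DeclareMathOperator{\dist}{dist}

\title{\bf Critical Exponents and Degenerate Minima\\
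in Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adly and Le showed that sharpness-aware minimization with the perturbation
$\rho\nabla f/\norm{\nabla f}^{\alpha}$ stalls at a positive gradient norm
on a quadratic whenever $\alpha>0$, and they removed this floor by
clipping.  We ask which minimizers the unclipped method can reach, and how
fast.  At a regular minimizer of order $p$, the answer is governed by
$$
  \alpha_p=1-\frac1{(p-1)^2}.
$$
For $\alpha_p<\alpha<1$ the minimizer repels.  For $\alpha<\alpha_p$ the
method converges locally, whatever the constant stepsize and the constant
$\rho$.  The only possible exception is $\alpha=1-1/(p-1)$, and a nonconvex
example shows that it occurs.  Between this exponent and $\alpha_p$, the
method is polynomially faster than gradient descent, and we find the exact
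order of its error.  At $\alpha_p$ it converges linearly for small
stepsizes, although the Hessian vanishes at the limit.  For a class of
convex functions we prove global versions and a tight floor of order
$\rho^{1/(\alpha-\alpha_p)}$.  Clipping destroys the acceleration.  We give
another control of the radius which keeps the $O(T^{-1/2})$ guarantee and
converges linearly at regular minimizers of every order.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $f:\R^n\to\R$ be continuously differentiable.  To solve
$$
  \min_{x\in\R^n}f(x),
$$
Sharpness-Aware Minimization (SAM) \cite{Foret} moves against a gradient
computed a short distance uphill from the current point.  Adly and
Le~\cite{AdlyLe} studied the constant-$\rho$ $\SAMa$ rule
\begin{equation}\label{eq:sam}
  y_k=x_k+\rho\frac{\nabla f(x_k)}{\norm{\nabla f(x_k)}^{\alpha}},
  \qquad
  x_{k+1}=x_k-h\nabla f(y_k),
  \qquad 0\leq\alpha\leq1,
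\end{equation}
which joins unnormalized SAM \cite{Andriushchenko} at $\alpha=0$ to the
original method at $\alpha=1$.  For an $L$-Lipschitz gradient and
$\alpha>0$, they identified the stationarity floor $(L\rho)^{1/\alpha}$ and
showed that a quadratic attains it.  They recovered exact stationarity by
clipping the perturbation so that
\begin{equation}\label{eq:relative}
  \norm{\nabla f(y_k)-\nabla f(x_k)}\leq\theta\norm{\nabla f(x_k)},
  \qquad 0<\theta<1.
\end{equation}

On a quadratic, all positive exponents fail in the same way.  This leaves
the role of the intermediate exponents open.  \emph{For $0<\alpha<1$, which
minimizers can the unclipped rule reach exactly, and at what rate?}  The
function $f(x)=x^4/4$ shows that something new happens.  With $\alpha=8/9$,
\eqref{eq:sam} reads
\begin{equation}\label{eq:quartic}
  x_{k+1}=\Bigl(1-h\bigl(\rho+|x_k|^{2/3}\bigr)^3\Bigr)x_k.
\end{equation}
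If $h\rho^3<2$ and $x_0$ is small, the iterates tend to zero geometrically.
Gradient descent and the clipped rule have errors of order $k^{-1/2}$.

The closest convergence results for SAM rest on a bound such as
\eqref{eq:relative}.  Khanh et al.~\cite{Khanh} use it to obtain rates for
unnormalized SAM under the Kurdyka--{\L}ojasiewicz property.  At a minimizer
of order $p>2$, their rate for the iterates is $O(k^{-1/(p-2)})$, as for
gradient descent.  Oikonomou and Loizou~\cite{Oikonomou} control the
relative error under generalized smoothness, and prove linear convergence
under the Polyak--{\L}ojasiewicz inequality, which fails when $p>2$.  For
$\alpha=1$, Bartlett, Long, and Bousquet~\cite{Bartlett} describe two-cycles
on quadratics, and Si and Yun~\cite{Si} prove that a residual term is
unavoidable.  The preference of SAM for flat minima has been studied through
the Hessian, by limiting flows \cite{Wen} and by linear stability
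\cite{Zhou}.  The Hessian cannot distinguish the degenerate minimizers
considered here.

Outside SAM, fast convergence at degenerate minima is known when the
stepsize is allowed to grow without bound.  Examples are the rescaled
gradient method of Wilson, Mackey, and Wibisono~\cite{Wilson}, the local
smoothness method of Berahas, Roberts, and Roosta~\cite{Berahas}, and the
long Polyak steps of Davis, Drusvyatskiy, and Jiang~\cite{Davis}.  In
\eqref{eq:quartic} the stepsize is fixed.  The gain comes from the
perturbation, in a regime where the relative gradient error tends to
infinity.

For $p\geq2$, put
\begin{equation}\label{eq:exponents}
  \sigma_p=1-\frac1{p-1},\qquad
  \alpha_p=1-\frac1{(p-1)^2},\qquad
  \gamma=\min\bigl\{p-1,\,(1-\alpha)(p-1)^2\bigr\}.
\end{equation}
We prove the following results.
\begin{itemize}
  \item At a regular minimizer of order $p>2$, the error of \eqref{eq:sam}
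  has exact order $k^{-1/(\gamma-1)}$ for $\alpha<\alpha_p$,
  $\alpha\neq\sigma_p$.  This beats gradient descent when
  $\alpha>\sigma_p$.  At $\alpha_p$ the convergence is linear if
  $h\rho^{p-1}$ is small, and beyond $\alpha_p$ the minimizer repels.  The
  function may be nonconvex and the minimizers may form a manifold.

  \item The exponent $\sigma_p$ obeys the same law when the leading term of
  $f$ is convex.  Without this condition, a minimizer in $\R^3$ can be
  unstable at $\sigma_p$ and stable at every other exponent below
  $\alpha_p$.

  \item For a smooth function and $0<\alpha<1$, a stationary point can be
  stable only if all derivatives of order less than $1+(1-\alpha)^{-1/2}$
  vanish there.  No regularity of the point is assumed.

  \item For convex functions whose Hessian is bounded by a power of the
  gradient, we give global bounds with explicit constants.  The exponent
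  $1/\alpha$ of the floor becomes $1/(\alpha-\alpha_p)$, and this is tight.

  \item No rule with bounded stepsizes which satisfies \eqref{eq:relative}
  can improve on $k^{-1/(p-2)}$.  A different test on the radius gives
  linear convergence for all $p$, without knowledge of $p$.
\end{itemize}

Section~\ref{sec:setting} defines regular minimizers and estimates the
perturbed gradient near them.  The local classification is proved in
Section~\ref{sec:local}, and the convex bounds in Section~\ref{sec:convex}.
Section~\ref{sec:control} treats clipping and its replacement.
Section~\ref{sec:example} works out the quartic, and
Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Setting and local estimates}\label{sec:setting}

We write $a=p-1$ throughout.  At a nonstationary point $x$ and for a radius
$r\geq0$, let
$$
  g=\nabla f(x),\quad s=\norm g,\quad u=g/s,\quad
  y=x+ru,\quad q=\nabla f(y),\quad x^+=x-hq.
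$$
A subscript $k$ means that $x=x_k$.  The rule \eqref{eq:sam} is the choice
$r=\rho s^{1-\alpha}$, and stationary points are treated as fixed points.  A
stationary point is \emph{stable} if, for each of its neighborhoods, all
trajectories starting close enough to the point remain in that neighborhood.
The notation $A\asymp B$ means that $A/B$ lies between two positive
constants.  The constants $c,C>0$ may change from line to line.

\medskip
\noindent\textbf{Assumption 1} (regular minimizer of order $p\geq2$).
There is a $C^1$ map $F$ from a neighborhood of $\xb$ to $\R^j$, $j\geq1$,
with $F(\xb)=0$ and $J=DF(\xb)$ surjective, and there is a function
$\Phi\in C^1(\R^j)$, positively homogeneous of degree $p$ and positive away
from zero, such that
\begin{equation}\label{eq:regular}
  \nabla f(x)=J^{\top}\nabla\Phi(F(x))+o\bigl(\norm{F(x)}^{p-1}\bigr)
  \qquad(x\to\xb).
\end{equation}

\medskip
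One example is an interpolating solution of the loss
$f=\frac1p\sum_i|F_i|^p$ at which the residuals $F_i$ have independent
gradients.  Here $\Phi$ is convex, although $f$ usually is not.  Another is
a minimizer of a smooth function whose first nonconstant Taylor term is
positive definite of degree $p$, with $F(x)=x-\xb$.  A $C^1$ change of
variables changes $F$, but neither $p$ nor $\Phi$.  The order is therefore a
measure of flatness which, unlike the Hessian eigenvalues \cite{Dinh}, is
independent of the parametrization.

After a linear change of coordinates in $\R^j$, we may assume that
$JJ^{\top}=I$.  Then $F$ is $2$-Lipschitz near $\xb$.  We put
$d=d(x)=\norm{F(x)}$.

\begin{lemma}[Local scales]\label{lem:scales}
Under Assumption~1, near $\xb$,
\begin{equation}\label{eq:scales}
  \norm{\nabla f(x)}\asymp d^{\,a},\qquad f(x)-f(\xb)\asymp d^{\,p}.
\end{equation}
For every $\varepsilon>0$ there is $\delta\in(0,1/4]$ such that
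\begin{equation}\label{eq:remainder}
  |f(x+v)-f(x)-\inner gv|\leq\varepsilon s\norm v
  \qquad\text{if }\norm{x-\xb}\leq\delta,\ \norm v\leq\delta d.
\end{equation}
\end{lemma}

\begin{proof}
Euler's identity $\inner{\nabla\Phi(z)}z=p\Phi(z)$ and homogeneity give
$\norm{\nabla\Phi(z)}\asymp\norm z^a$, hence the first estimate.  Let $Q$ be
the orthogonal projection onto $\ker J$.  The map
$x\mapsto(F(x),Q(x-\xb))$ has a local $C^1$ inverse $X(z,w)$, and
$D_zX(0,0)=J^{\top}$.  Since $\nabla f$ vanishes where $F$ does,
$f(X(0,w))=f(\xb)$.  Moreover, uniformly for $0\leq t\leq1$,
$$
  \frac{d}{dt}f(X(tz,w))=t^a\bigl(p\Phi(z)+o(\norm z^p)\bigr).
$$
Integration proves the second estimate.

If $\norm v\leq\delta d$, then $\norm{F(x+v)-F(x)}\leq2\delta d$.  The map
$\nabla\Phi$ is homogeneous and uniformly continuous on bounded sets.  By
\eqref{eq:regular}, the ratio $\norm{\nabla f(x+v)-g}/d^{\,a}$ therefore
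tends to zero with $\delta$, uniformly in the stated range.  Integration
along the segment gives \eqref{eq:remainder}.
\end{proof}

The next lemma replaces the relative-error condition.  When $r$ is much
larger than $d$, the vector $q$ is much longer than $g$, but the angle
between them remains acute.

\begin{lemma}[Perturbed gradient]\label{lem:angle}
Under Assumption~1, there are $c_0,C_0>0$ and $K\geq1$ with the following
property.  For all nonstationary $x$ near $\xb$ and all small $r\geq0$,
\begin{equation}\label{eq:upper}
  \norm q\leq C_0(d+r)^a.
\end{equation}
If $r\leq d/K$, or $r\geq Kd$, or $\Phi$ is convex, then also
\begin{equation}\label{eq:lower}
  \inner qu\geq c_0(d+r)^a.
\end{equation}
\end{lemma}

\begin{proof}
Let $z=F(x)$ and $\nu=\nabla\Phi(z)/\norm{\nabla\Phi(z)}$.  As
$(x,r)\to(\xb,0)$, we have $u=J^{\top}\nu+o(1)$, and hence
$F(y)=z+r\nu+o(r)$.  It follows that
$$
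  q=J^{\top}\nabla\Phi(z+r\nu)+o\bigl((d+r)^a\bigr).
$$
This proves \eqref{eq:upper}, and reduces \eqref{eq:lower} to a lower bound
for $G=\inner{\nabla\Phi(z+r\nu)}{\nu}$.  By homogeneity, we may take
$d+r=1$.  Uniformly in $z$,
$$
  G-\norm{\nabla\Phi(z)}\to0\quad\text{as }r\to0,
  \qquad
  G-p\Phi(\nu)\to0\quad\text{as }d\to0,
$$
where the second limit uses Euler's identity at $\nu$.  Thus $G$ has a
positive lower bound in the first two cases, for $K$ large.  If $\Phi$ is
convex, monotonicity of its gradient gives $G\geq\norm{\nabla\Phi(z)}$,
which is bounded away from zero in the remaining range $r\leq Kd$.
\end{proof}

\section{The \texorpdfstring{constant-$\rho$}{constant-rho} rule and its
critical exponent}\label{sec:local}

An update passes through the gradient twice.  The first evaluation produces
a radius of order $d^{\,a(1-\alpha)}$.  When this radius exceeds $d$, the
second produces a step of order $d^{\,a^2(1-\alpha)}$.  The step is
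comparable to $d$ exactly when $\alpha=\alpha_p$.

\begin{theorem}[Local classification]\label{thm:local}
Let Assumption~1 hold, and consider \eqref{eq:sam} with $0\leq\alpha<1$ and
arbitrary $h,\rho>0$.  There are $\kappa_1,\kappa_2>0$, depending only on
$f$ and $\xb$, for which the following hold.
\begin{enumerate}
\item Let $\alpha<\alpha_p$.  If $\alpha=\sigma_p$, assume that $\Phi$ is
convex.  Then $\xb$ is stable.  From every nonstationary $x_0$ close enough
to $\xb$, the iterates converge to a local minimizer $x_\infty$, and, as
$k\to\infty$,
$$
  \norm{x_k-x_\infty}\asymp k^{-\frac1{\gamma-1}},\qquad
  s_k\asymp k^{-\frac{p-1}{\gamma-1}},\qquad
  f(x_k)-f(\xb)\asymp k^{-\frac p{\gamma-1}}.
$$

\item Let $p>2$, $\alpha=\alpha_p$, and $h\rho^{p-1}\leq\kappa_1$.  Then
$\xb$ is stable, and each trajectory starting close enough to it converges
to a local minimizer $x_\infty$ with
$$
  \norm{x_k-x_\infty}\leq C\bigl(1-ch\rho^{p-1}\bigr)^k d(x_0).
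$$

\item Let $\alpha>\alpha_p$, or let $p>2$, $\alpha=\alpha_p$, and
$h\rho^{p-1}\geq\kappa_2$.  Then $d(x^+)\geq2d(x)$ near $\xb$.  Hence $\xb$
is unstable, and a trajectory can converge to it only by landing on it after
finitely many steps.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:scales}, $r\asymp\rho\,d^{\,a(1-\alpha)}\to0$ as $x\to\xb$.
The ratio $r/d$ tends to zero if $\alpha<\sigma_p$, and to infinity if
$\alpha>\sigma_p$.  Both bounds of Lemma~\ref{lem:angle} thus apply in every
case of the theorem, and
\begin{equation}\label{eq:step}
  \norm q\asymp\inner qu\asymp(d+r)^a\asymp d^{\,\gamma}.
\end{equation}
For $p>2$ and $\alpha=\alpha_p$, we have more precisely
$(d+r)^a\asymp\rho^ad$.  Here the constants are independent of $h$ and
$\rho$, although the neighborhood is not.

In case (i), $\gamma>1$, so $h\norm q=o(d)$.  In case (ii),
$h\norm q\leq C\kappa_1d$.  For $\kappa_1$ small, we may in both cases apply
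\eqref{eq:remainder} to $v=-hq$ with $\varepsilon=c_0/(2C_0)$.  This gives
$$
  \frac h2\,s\inner qu\leq f(x)-f(x^+)\leq\frac{3h}2\,s\inner qu,
  \qquad d(x^+)\geq\frac d2.
$$
Put $V=(f-f(\xb))^{1/p}$, so that $V\asymp d$ and $s\asymp V^a$.  For
$0\leq V'\leq V$,
\begin{equation}\label{eq:powers}
  V^a(V-V')\leq V^p-(V')^p\leq pV^a(V-V').
\end{equation}
Together with \eqref{eq:step}, these inequalities yield
\begin{equation}\label{eq:length}
  V(x)-V(x^+)\asymp\norm{x^+-x}\asymp V(x)^{\gamma}.
\end{equation}

We now use the finite-length argument of {\L}ojasiewicz; see \cite{Absil}.
Write $V_k=V(x_k)$.  As long as the iterates lie in a small ball around
$\xb$, their total length is at most $CV_0$.  They never leave the ball if
$\norm{x_0-\xb}+CV_0$ is less than its radius.  This proves stability and
convergence to some $x_\infty$, with $\norm{x_k-x_\infty}\leq CV_k$.  By
\eqref{eq:length}, $V_k\to0$.  Thus $F(x_\infty)=0$, and $x_\infty$ is a
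local minimizer by \eqref{eq:scales}.  Since
$d_k\leq2\norm{x_k-x_\infty}$, we obtain
$\norm{x_k-x_\infty}\asymp V_k$.

In case (i), $V_{k+1}\asymp V_k>0$, so the mean value theorem and
\eqref{eq:length} give $V_{k+1}^{1-\gamma}-V_k^{1-\gamma}\asymp1$.
Summation proves the three rates.  In case (ii), the last member of
\eqref{eq:length} may be replaced by $h\rho^aV(x)$, with constants
independent of $h$ and $\rho$.  Hence $V_{k+1}\leq(1-ch\rho^a)V_k$.

For (iii), we have $F(x^+)=F(x)-hJq+o(\norm q)$.  With $\nu$ as in
Lemma~\ref{lem:angle},
$\norm{Jq}\geq\inner q{J^{\top}\nu}=\inner qu+o(\norm q)$.  Near $\xb$, it
follows that
$$
  d(x^+)\geq\frac{c_0h}2(d+r)^a-d.
$$
The right-hand side is at least $2d$ near $\xb$ if $\gamma<1$.  The same is
true at $\alpha=\alpha_p$ if $h\rho^a$ is large enough.
\end{proof}

\begin{remark}
Fix $\alpha\in(0,1)$.  Among regular minimizers with convex $\Phi$, those of
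order greater than $1+(1-\alpha)^{-1/2}$ are stable and those of smaller
order are unstable.  This division does not depend on $h$, on $\rho$, on the
scaling of $f$, or on the parametrization.  For $\alpha=1/2$, the dividing
order is $1+\sqrt2$.
\end{remark}

\subsection{Arbitrary stationary points}

For a smooth function, one direction of low order is enough to cause
instability.

\begin{theorem}[Necessary flatness]\label{thm:necessary}
Let $p\geq2$ be an integer and let $f$ be $C^{p+1}$ near $\xb$.  Suppose
that the first nonzero Taylor term $P$ of $f-f(\xb)$ at $\xb$ has degree
$p$.  If $\alpha_p<\alpha<1$, then $\xb$ is unstable for \eqref{eq:sam}, for
all $h,\rho>0$.
\end{theorem}

\begin{proof}
Take $\xb=0$, and let $v$ maximize $|P|$ on the unit sphere.  Then
$\nabla P(tv)=pP(v)t^av$ for every real $t$, and $P(v)\neq0$.  For $w\neq0$,
put $A(w)=\dist(w/\norm w,\{v,-v\})$.  Since
$\nabla f(w)=\nabla P(w)+O(\norm w^p)$,
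\begin{equation}\label{eq:cone}
  \norm{\nabla f(w)}\asymp\norm w^a,\qquad
  A(\nabla f(w))\leq C\bigl(A(w)+\norm w\bigr)
\end{equation}
whenever $\norm w$ and $A(w)$ are small.  We also have
$A(w+w')\leq A(w)+2\norm{w'}/\norm w$ for $\norm{w'}<\norm w$.

Let $\beta=a(1-\alpha)$, so that $0<\beta\leq\gamma=a\beta<1$, and let
$\kappa=\min\{\beta,1-\gamma\}$.  Suppose that $\tau=\norm x>0$ is small and
$A(x)\leq\tau^\kappa$.  By \eqref{eq:cone} at $x$, the radius has order
$\tau^\beta$, and
$$
  \norm y\asymp\tau^\beta,\qquad
  A(y)\leq C(\tau^\kappa+\tau+\tau^{1-\beta})\leq C\tau^\kappa.
$$
By \eqref{eq:cone} at $y$, the step has order $\tau^\gamma$, and
$$
  \norm{x^+}\asymp\tau^\gamma,\qquad
  A(x^+)\leq C(\tau^\kappa+\tau^\beta+\tau^{1-\gamma})\leq C\tau^\kappa.
$$
Since $\gamma<1$, there is $\delta>0$ such that $\norm{x^+}\geq2\tau$ and
$A(x^+)\leq\norm{x^+}^\kappa$ whenever $\tau\leq\delta$.  By induction,
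every trajectory starting at $tv$, $0<t\leq\delta$, leaves the ball of
radius $\delta$.
\end{proof}

\subsection{The exceptional exponent}

At $\alpha=\sigma_p$, the radius stays comparable to $d$, and
\eqref{eq:lower} can fail for nonconvex $\Phi$.  The proof of
Theorem~\ref{thm:local}(i) still applies if $\rho$ is small enough or large
enough.  For intermediate $\rho$, its conclusion can be false.

\begin{theorem}[An isolated unstable exponent]\label{thm:exception}
For each $p>2$, there are $\rho>0$ and a function $f:\R^3\to\R$, positively
homogeneous of degree $p$, smooth and positive away from zero, such that the
origin is unstable for \eqref{eq:sam} with $\alpha=\sigma_p$ and any $h>0$.
The origin is stable for every other $\alpha\in[0,\alpha_p)$.
\end{theorem}

\begin{proof}
The last assertion follows from Theorem~\ref{thm:local} with $F(x)=x$ and
$\Phi=f$.  We construct an invariant plane in which the iterates spiral
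outward.

\emph{Step 1: two angles.}
For small $\varepsilon>0$, choose smooth $2\pi$-periodic functions
$\xi,\eta$ with values in $(-\pi/2,\pi/2)$ such that
\begin{gather*}
  \xi(\omega)=-\omega\text{ on }I=[-\tfrac\pi2+\varepsilon,0],\qquad
  \xi(\omega)\geq-\omega\text{ on }[0,\tfrac\pi{12}],\qquad
  \xi\geq\tfrac\pi3\text{ on }[\tfrac\pi{12},\tfrac{3\pi}2+\varepsilon],\\
  \eta(0)=\tfrac\pi2-\varepsilon,\qquad
  \eta\geq\tfrac\pi6\text{ on }[0,\tfrac{2\pi}3],\qquad
  \eta\geq-\tfrac\pi4\text{ on }\R,\qquad
  \int_0^{2\pi}\tan\eta=0.
\end{gather*}
The last condition can be met because the peak at zero may be arbitrarily
narrow and $\frac{2\pi}3\tan\frac\pi6<\frac{4\pi}3\tan\frac\pi4$.  Put
$\chi(\omega)=\xi(\omega)+\eta(\omega+\xi(\omega))$.  On $I$, we have
$\chi=\pi/2-\varepsilon-\omega$.  On the other two intervals,
$\pi/12\leq\chi<\pi$.  Thus $0<\chi<\pi$ everywhere, and
$$
  \int_0^{2\pi}\cot\chi\leq\log(2\sin\varepsilon)+2\pi\cot\frac\pi{12}.
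$$
Fix $\varepsilon$ so small that $\cot\chi$ has a negative mean $-c_1$.

\emph{Step 2: the function.}
For $z\in\R^2\setminus\{0\}$, let $\omega$ be its polar angle and let
$e_1,e_2$ be the radial and angular unit vectors.  Since $\xi(0)=0$ and
$\xi'(0)=-1$, the function $\xi$ takes both signs.  There is therefore a
smooth periodic $m>1$ with $\int_0^{2\pi}m\tan\xi=0$.  Define
$$
  \varphi(z)=\norm z^p\exp\Bigl(p\int_0^\omega m\tan\xi\Bigr),\quad
  \psi(z)=\norm z^p\exp\Bigl(p\int_0^\omega\tan\eta\Bigr),\quad
  t(z)=\frac{\norm z^2}{p(m(\omega)-1)\varphi(z)}.
$$
Differentiation gives
$$
  Y(z):=z+t\nabla\varphi=\frac{m\norm z}{m-1}(e_1+\tan\xi\,e_2),
  \qquad
  \nabla\psi=\frac{p\psi}{\norm z}(e_1+\tan\eta\,e_2).
$$
Hence $\nabla\psi(Y(z))$ has polar angle $\omega+\chi(\omega)$ and norm of
order $\norm z^a$.

Let $\alpha=\sigma_p$.  The functions $t^{-1/\alpha}$ and
$\norm{\nabla\varphi}$ are both homogeneous of degree $a$.  For large
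$\rho$, the function
$b=\bigl((\rho/t)^{2/\alpha}-\norm{\nabla\varphi}^2\bigr)^{1/2}$ is thus
smooth, positive, and homogeneous of degree $a$.  The cones
$$
  \Gamma_1=\{(z,0):z\neq0\},\qquad
  \Gamma_2=\{(Y(z),t(z)b(z)):z\neq0\}
$$
meet the unit sphere of $\R^3$ in disjoint compact sets which avoid the
poles.  By a partition of unity on the sphere, there is a homogeneous $f$ of
degree $p$, smooth and positive away from zero, such that
$$
  f(z,\zeta)=\varphi(z)+b(z)\zeta\ \text{ near }\Gamma_1,
  \qquad
  f(z,\zeta)=\psi(z)\ \text{ near }\Gamma_2.
$$

\emph{Step 3: escape.}
At $x=(z,0)$, we have $\rho s^{-\alpha}=t$, so $y=(Y(z),tb)\in\Gamma_2$.
Therefore $x^+=(z^+,0)$, where
$z^+=z-h\norm q(\cos\chi\,e_1+\sin\chi\,e_2)$.  The function
$$
  W(z)=\log\norm z-\int_0^\omega(\cot\chi+c_1)
$$
is single-valued and differs from $\log\norm z$ by a bounded amount.  Its
Hessian is $O(\norm z^{-2})$.  Taylor's formula gives, for small $z\neq0$,
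$$
  W(z^+)-W(z)
  =\frac{h\norm q}{\norm z}\Bigl(c_1\sin\chi+O(\norm z^{p-2})\Bigr)
  \geq c\norm z^{p-2}.
$$
Suppose that a trajectory starting in $\Gamma_1$ remained in a ball where
this holds.  Then $W$ would increase, so $\norm{z_k}$ would be bounded away
from zero, and hence $W(z_k)\to\infty$.  This is impossible in a ball.
\end{proof}

\section{Global bounds for convex functions}\label{sec:convex}

The same critical exponent appears under a global hypothesis which does not
require the minimizers to be regular.

\medskip
\noindent\textbf{Assumption 2.}
The function $f$ is convex and $C^2$, with $\fmin=\inf f>-\infty$.  For some
$p\geq2$ and $L>0$,
\begin{equation}\label{eq:self}
  \norm{\nabla^2f(x)}\leq aL\,\ell(x)^{a-1},
  \qquad\text{where }\ell(x)=\bigl(\norm{\nabla f(x)}/L\bigr)^{1/a}.
\end{equation}

\medskip
For $p=2$, this is $L$-smoothness.  For $p>2$, it is a second-order analogue
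of the strong smoothness of \cite{Wilson}.  Equality holds for $L|x|^p/p$.
The assumption also covers $\norm{Ax-b}_p^p$ and, for $p>2$,
$\norm{(Ax-b)_+}_p^p$, when the corresponding linear system is consistent.
Indeed, let $D$ be the distance to the solution set.  Hoffman's error bound
\cite{Hoffman} states that $D$ is at most a constant times the norm of the
residual.  Thus $f\asymp D^p$, $\norm{\nabla f}\geq f/D$, and
$\norm{\nabla^2f}\leq CD^{p-2}$.

By \eqref{eq:self}, $\norm{\nabla\ell}\leq1$ where $\ell>0$, so $\ell$ is
$1$-Lipschitz.  Since $(1+\frac1{2a})^{a-1}\leq2$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
  f(x+v)\leq f(x)+\inner{\nabla f(x)}v+aLR^{a-1}\norm v^2
  \qquad\text{if }\ell(x)\leq R,\ \norm v\leq\frac R{2a}.
\end{equation}

\begin{lemma}[Descent without a relative-error bound]\label{lem:convex}
Let Assumption~2 hold, let $r>0$, and write $\ell=\ell(x)$.  If
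$12a^2hL(\ell+r)^a\leq\ell$, then
\begin{equation}\label{eq:descent}
  f(x^+)\leq f(x)-\frac h2\,s\inner qu\leq f(x)-\frac h2s^2.
\end{equation}
\end{lemma}

\begin{proof}
We localize the usual proof of cocoercivity \cite{Nesterov}; a similar
device is used in \cite{Li}.  Put $R=\ell+r$ and $e=q-g$.  Then
$\ell(y)\leq R$, and integration of \eqref{eq:self} gives
$\norm e\leq L(R^a-\ell^a)$.  The vector $v=-re/(2aLR^a)$ thus has norm at
most $R/(2a)$.  By convexity,
$$
  f(y+v)\geq f(x)+\inner g{ru+v},\qquad f(y)\leq f(x)+r\inner qu.
$$
Combining these inequalities with \eqref{eq:taylor} at $y$, we get
$$
  0\leq r\inner eu-\frac{r\norm e^2}{2aLR^a}
        +\frac{r^2\norm e^2}{4aLR^{a+1}}.
$$
Since $r\leq R$, it follows that $\norm e^2\leq4aLR^a\inner eu$.  In
particular, $\inner qu\geq s$.  Using $s\leq LR^a$, we also obtain
$$
  \norm q^2=s^2+2s\inner eu+\norm e^2\leq6aLR^a\inner qu.
$$
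Finally, $h\norm q\leq hLR^a\leq\ell/(2a)$.  We may therefore apply
\eqref{eq:taylor} at $x$, with $\ell$ in place of $R$, and find
$$
  f(x^+)\leq f(x)-hs\inner qu\Bigl(1-\frac{6a^2hLR^a}{\ell}\Bigr).
$$
The last factor is at least $1/2$.
\end{proof}

Let $\Delta_0=f(x_0)-\fmin$, and define
$$
  B=12a^22^a,\qquad
  \ell_*=(4a\Delta_0/L)^{1/p},\qquad
  L_h=(Bh)^{1/a}L^{p/a^2}.
$$

\begin{theorem}[Global rates and the shifted floor]\label{thm:convex}
Let Assumption~2 hold, let $BhL\ell_*^{\,p-2}\leq1$, and let $(x_k)$ follow
\eqref{eq:sam}.
\begin{enumerate}
\item If $\alpha\leq\alpha_p$ and
$L_h\rho\,(L\ell_*^a)^{\alpha_p-\alpha}\leq1$, then $f(x_k)$ is
nonincreasing, $s_k\to0$, and
$$
  \min_{0\leq k<T}s_k\leq\Bigl(\frac{2\Delta_0}{hT}\Bigr)^{1/2}.
$$

\item In the situation of \textup{(i)}, suppose that $\alpha\geq\sigma_p$
and $f-\fmin\geq\mu\dist(\cdot,S)^p$, where $\mu>0$ and $S\neq\emptyset$ is
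the set of minimizers.  With $\lambda=h\rho^a\mu^{1+\gamma/a}/4$,
$$
  f(x_k)-\fmin\leq
  \begin{cases}
    \mu\Bigl(\dfrac p{(\gamma-1)\lambda k}\Bigr)^{p/(\gamma-1)},
      &\alpha<\alpha_p,\\[2mm]
    (1-\lambda)^k\Delta_0,&\alpha=\alpha_p.
  \end{cases}
$$

\item If $\alpha_p<\alpha\leq1$, then
$$
  \min_{0\leq k<T}s_k\leq
  \max\Bigl\{(L_h\rho)^{1/(\alpha-\alpha_p)},\
             \Bigl(\frac{2\Delta_0}{hT}\Bigr)^{1/2}\Bigr\}.
$$
\end{enumerate}
For any $\rho$ and $x_0$, the restrictions on $h$ hold when $h$ is small
enough.
\end{theorem}

\begin{proof}
The choice $R=\ell$, $v=-\ell u/(2a)$ in \eqref{eq:taylor} shows that
$f(x)-\fmin\geq L\ell^p/(4a)$.  Hence $\ell\leq\ell_*$, and so
$BhL\ell^a\leq\ell$, wherever $f(x)\leq f(x_0)$.  At such a point,
Lemma~\ref{lem:convex} applies as soon as $BhLr^a\leq\ell$.  For
$r=\rho s^{1-\alpha}$, this condition is equivalent to
\begin{equation}\label{eq:threshold}
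  L_h\rho\,s^{\alpha_p-\alpha}\leq1.
\end{equation}
In case (i), it follows from $s\leq L\ell_*^a$.  By induction,
\eqref{eq:descent} holds at every step, and
$\sum_ks_k^2\leq2\Delta_0/h$.  In case (iii), the same induction runs for as
long as $s_k\geq(L_h\rho)^{1/(\alpha-\alpha_p)}$.  This proves (i) and
(iii).

For (ii), put $w=(f(x)-\fmin)/\mu$.  Convexity gives
$\mu w\leq s\dist(x,S)\leq sw^{1/p}$, so $s\geq\mu w^{a/p}$.  We claim that
$\inner qu\geq\mu r^a/2$.  If $w\geq r^p/2$, this follows from
$\inner qu\geq s$.  Suppose that $w<r^p/2$.  Every $x^*\in S$ satisfies
$\inner u{x-x^*}\geq0$, whence $\dist(y,S)\geq r$.  Therefore
$$
  r\inner qu\geq f(y)-f(x)\geq\mu r^p-\mu w\geq\mu r^p/2,
$$
and the claim is proved.  Inserting it into \eqref{eq:descent}, and using
$\gamma=a^2(1-\alpha)$, we obtain
$$
  w_{k+1}\leq w_k-\frac{h\rho^a}4s_k^{1+\gamma/a}
         \leq w_k-\lambda w_k^{1+t},
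  \qquad t=\frac{\gamma-1}p.
$$
For $t=0$, this is the linear rate.  For $t>0$, convexity of $w^{-t}$ gives
$w_{k+1}^{-t}\geq w_k^{-t}+t\lambda$ as long as $w_{k+1}>0$, and summation
finishes the proof.
\end{proof}

Convexity cannot be omitted.  The function of Theorem~\ref{thm:exception}
satisfies \eqref{eq:self} for some $L$, and monotonicity of $f(x_k)$ for all
small $x_0$ would make its minimizer stable.

\begin{proposition}[The shifted floor is tight]\label{prop:tight}
Let $f(x)=L|x|^p/p$ on $\R$ and $\alpha_p<\alpha\leq1$.  For every $\rho>0$
and all small $h$, the rule \eqref{eq:sam} has a two-cycle on which
$$
  |f'(x_k)|\geq\bigl((2B)^{-1/a}L_h\rho\bigr)^{1/(\alpha-\alpha_p)}.
$$
\end{proposition}

\begin{proof}
Here $\ell=|x|$, and $x^+=-x$ exactly when $hL(\ell+r)^a/\ell=2$.  This
ratio tends to infinity as $\ell\to0$, because $a^2(1-\alpha)<1$.  At
$\ell=1$, it is less than $2$ for small $h$.  The equation thus has a
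solution in $(0,1)$.  At this solution $\frac12hLr^a\leq\ell$, which is
\eqref{eq:threshold} with $B$ replaced by $1/2$.
\end{proof}

\section{A radius control with linear convergence}\label{sec:control}

We first show that the relative-error condition rules out the faster rates.

\begin{proposition}[The cost of clipping]\label{prop:clipping}
Let Assumption~1 hold with $p>2$.  Let $x_{k+1}=x_k-h_k\nabla f(y_k)$, where
$(h_k)$ is bounded and $\norm{\nabla f(y_k)-g_k}\leq\theta s_k$ for some
finite $\theta$.  If $x_k\to\xb$ and no iterate is stationary, then
$$
  \norm{x_k-\xb}\geq c\,k^{-1/(p-2)}\qquad(k\geq1).
$$
\end{proposition}

\begin{proof}
The steps have length at most $Cs_k$.  For large $k$, \eqref{eq:scales}
gives $d_{k+1}\geq d_k(1-Cd_k^{\,p-2})$, and hence
$d_{k+1}^{\,2-p}\leq d_k^{\,2-p}+C$.  Sum this inequality and use
$d_k\leq2\norm{x_k-\xb}$.
\end{proof}

This is the familiar obstruction for gradient descent; see
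\cite[Proposition~6]{Wilson} for $|x|^p/p$.  It applies to the clipped rule
of \cite{AdlyLe}, to unnormalized SAM as analyzed in \cite{Khanh}, and to
the curvature-scaled rule of \cite{Oikonomou} when its scale is bounded away
from zero.  The rates of Theorem~\ref{thm:local} for
$\sigma_p<\alpha\leq\alpha_p$ are therefore out of reach for these methods.

Instead of testing the gradient at $y_k$, we test the step that it produces.
Fix a positive function $\bar r$ with $\bar r(s)\to0$ as $s\to0$, and an
initial bound $b_0>0$.  At iteration $k$, set
$$
  r_k=\min\{b_k,\bar r(s_k)\},\qquad
  q_k=\nabla f(x_k+r_ku_k),\qquad t_k=\inner{g_k}{q_k},
$$
and check whether
\begin{equation}\label{eq:test}
  f(x_k-hq_k)-f(x_k)+ht_k\leq\frac h2\max\{t_k,s_k^2\}.
\end{equation}
The update is
\begin{equation}\label{eq:control}
  b_{k+1}=
  \begin{cases}
    2r_k&\text{if \eqref{eq:test} holds},\\
    r_k/2&\text{otherwise},
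  \end{cases}
  \qquad
  x_{k+1}=
  \begin{cases}
    x_k-hq_k&\text{if \eqref{eq:test} holds and }t_k\geq s_k^2,\\
    x_k-hg_k&\text{otherwise}.
  \end{cases}
\end{equation}
Doubling and halving after a decrease test is the classical mechanism of
line-search and trust-region methods.  Here it acts on the ascent radius,
and $h$ never changes.  An iteration uses two gradients and at most two
function values.

\begin{theorem}[Convergence of the controlled rule]\label{thm:control}
Let $f$ be bounded below with an $L$-Lipschitz gradient, let $0<h\leq1/L$,
and let $(x_k)$ follow \eqref{eq:control}.  Then $s_k\to0$ and
$$
  \min_{0\leq k<T}s_k\leq\Bigl(\frac{2\Delta_0}{hT}\Bigr)^{1/2}.
$$
Suppose also that an accumulation point $\xb$ satisfies Assumption~1, and
that
\begin{equation}\label{eq:cap}
  \liminf_{s\to0}\ \bar r(s)\,s^{-1/(p-1)^2}>0.
\end{equation}
Then $\norm{x_k-\xb}\leq C\vartheta^k$ for some $\vartheta<1$.
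\end{theorem}

\begin{proof}
An accepted perturbed step decreases $f$ by at least $ht_k/2\geq hs_k^2/2$.
A gradient step decreases it by at least $hs_k^2/2$.  Summation gives the
first assertions.

For the linear rate, we may assume that no iterate is stationary.  Since
$f(x_k)$ decreases to $f(\xb)$, the numbers $V_k=(f(x_k)-f(\xb))^{1/p}$ are
positive and decrease to zero.  When $x_k$ is near $\xb$, the radius is
small, and
\begin{equation}\label{eq:key}
  s_k\norm{q_k}\leq C_1\max\{t_k,s_k^2\}.
\end{equation}
Indeed, Lemma~\ref{lem:angle} gives $\norm{q_k}\leq Cs_k$ if
$r_k\leq Kd_k$, and $\norm{q_k}\leq C\inner{q_k}{u_k}$ otherwise.  Either
kind of step thus decreases $f$ by at least $cs_k\norm{x_{k+1}-x_k}$.  By
\eqref{eq:scales} and \eqref{eq:powers},
$\norm{x_{k+1}-x_k}\leq C(V_k-V_{k+1})$.  The finite-length argument now
shows that $x_k\to\xb$ and $\norm{x_k-\xb}\leq CV_k$.  If $p=2$, then
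$s_k^2\asymp V_k^2$, and the decrease by $hs_k^2/2$ gives the linear rate.

Let $p>2$.  There is $\kappa>0$ such that, for all large $k$,
\begin{equation}\label{eq:small}
  \bar r(s_k)^a\geq\kappa V_k,
  \qquad\text{and \eqref{eq:test} holds whenever }r_k^a\leq\kappa V_k.
\end{equation}
The first statement follows from \eqref{eq:cap}.  For the second, take
$\varepsilon=1/(2C_1)$ in \eqref{eq:remainder}.  If $\kappa$ is small and
$k$ is large, \eqref{eq:upper} gives $h\norm{q_k}\leq\delta d_k$.  Then
\eqref{eq:remainder} and \eqref{eq:key} imply \eqref{eq:test}.

Put $w_k=r_k^a/V_k$.  By \eqref{eq:small} and the monotonicity of $V_k$,
$$
  w_{k+1}\geq\min\{2^aw_k,\kappa\}\ \text{ if }w_k\leq\kappa,
  \qquad
  w_{k+1}\geq2^{-a}\kappa\ \text{ if }w_k>\kappa.
$$
Consequently, from some index $k_0$ on,
\begin{equation}\label{eq:large}
  r_k^a\geq2^{-a}\kappa V_k.
\end{equation}
Since $a>1$, we have $r_k/d_k\to\infty$, and \eqref{eq:lower} gives
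$t_k\geq cV_k^p$.  On the other hand, $s_k^2\asymp V_k^{2a}=o(V_k^p)$.
After increasing $k_0$, every successful test therefore leads to an accepted
step, with $V_{k+1}\leq(1-c)V_k$.

Consider the $N$ iterations starting at $k_0$.  If at least $N/3$ tests
succeed, then $V_{k_0+N}\leq(1-c)^{N/3}V_{k_0}$.  Otherwise
$r_{k_0+N}\leq2^{-N/3}r_{k_0}$, and \eqref{eq:large} gives
$V_{k_0+N}\leq C2^{-aN/3}$.  Both bounds are geometric.
\end{proof}

\begin{remark}
With $\bar r(s)=\rho s^{1-\alpha}$ and $\alpha<1$, the rule is a safeguard
for $\SAMa$.  Condition \eqref{eq:cap} then means $\alpha\geq\alpha_p$, so
linear convergence holds at every regular minimizer which repels the
unclipped rule in Theorem~\ref{thm:local}(iii).  With
$\bar r(s)=\rho/\log(2+1/s)$, the condition holds for all $p$ at once.
\end{remark}

\section{Illustration on the quartic}\label{sec:example}

For $f(x)=x^4/4$, we have $\sigma_4=2/3$ and $\alpha_4=8/9$, and
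\eqref{eq:sam} becomes
$$
  x_{k+1}=x_k-h\bigl(|x_k|+\rho|x_k|^{3(1-\alpha)}\bigr)^3
          \operatorname{sign}(x_k).
$$
For $\alpha<8/9$, this has the form
$|x_{k+1}|=|x_k|-(\lambda+o(1))|x_k|^\gamma$ with $\lambda>0$.  The
increments of $|x_k|^{1-\gamma}$ tend to $(\gamma-1)\lambda$, which gives
the first three rows of Table~\ref{tab:quartic}.  The other rows follow from
\eqref{eq:quartic} and Proposition~\ref{prop:tight}.  For instance, the
errors for $\alpha=3/4$, $5/6$, and $7/8$ have orders $k^{-4/5}$, $k^{-2}$,
and $k^{-8}$.  Counting the second gradient evaluation of each update leaves
these exponents unchanged.

\begin{table}[ht]
\centering
\caption{Behavior of the constant-$\rho$ rule on $x^4/4$ near the origin.}
\label{tab:quartic}
\small
\begin{tabular}{ll}
\toprule
Exponent & Behavior\\
\midrule
$0\leq\alpha<2/3$ & $|x_k|\sim(2hk)^{-1/2}$, as for gradient descent\\
$\alpha=2/3$ & $|x_k|\sim(2h(1+\rho)^3k)^{-1/2}$\\
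$2/3<\alpha<8/9$ & $|x_k|\sim((8-9\alpha)h\rho^3k)^{-1/(8-9\alpha)}$\\
$\alpha=8/9$ & stable exactly when $h\rho^3<2$, with limiting ratio
               $1-h\rho^3$\\
$8/9<\alpha\leq1$ & a nonstationary two-cycle for all small $h$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The floor found by Adly and Le for every $\alpha>0$ reflects the identity
$\alpha_2=0$.  At a regular minimizer of higher order, it appears only once
$\alpha$ passes $1-(p-1)^{-2}$, provided that the stepsize is small and the
exceptional exponent $\sigma_p$ is avoided.  Just below this threshold, the
perturbation accelerates the method.  The exponent $\alpha$ thus determines
both the orders of the minimizers that can be reached and the speed of
approach.  A relative-error clip gives up this acceleration, whereas the
test \eqref{eq:test} keeps it together with the usual worst-case bound.

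The acceleration of the constant-$\rho$ rule requires degeneracy in all
directions.  By Theorem~\ref{thm:necessary}, a minimizer of a $C^3$ function
with a singular but nonzero Hessian is unstable for every $0<\alpha<1$.  We
do not claim a converse to that theorem outside Assumptions~1 and~2, and the
results say nothing about stochastic gradients or generalization.

\end{document}
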